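# Capacity Geometry Determines the Minimax Regret of Feature-Based Online Inventory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for adversarial online inventory optimization (OIO) compare the learner with constant or slowly varying stock levels. For these comparators, the shape of the capacity set does not affect the regret rate. The guarantees are vacuous, however, against policies that respond to forecasts, promotions, or the day of the week. We determine the minimax regret against such policies when their stock levels are feasible in hindsight, and find that the rate depends on the shape of the set.

For norm-bounded linear or kernel policies on a downward-closed convex set, the rate is determined by how far excess stock of size $\varepsilon$ can keep the system from its target. If this distance is of order $\varepsilon^\beta$ and each product can sell out within $L$ rounds, the minimax regret is $\Theta(L^{1/(3-\beta)}T^{(2-\beta)/(3-\beta)})$. It is therefore $\sqrt T$ on polytopes, $T^{3/5}$ on the Euclidean ball, and $T^{2/3}$ in the worst case.

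The upper bounds follow from a reduction to scalar online regression that places no restriction on target movement. On downward-closed polytopes, it gives the minimax rate for every policy class. A variant shows that, under the usual common-demand condition, every online learnable class remains learnable on every convex body.

## 1 Introduction

A retailer can raise its stock whenever it likes, but must wait for demand in order to lower it. The OIO model of Hihat et al. (2023) adds this constraint to online convex optimization, with adversarial losses and a convex capacity set shared by the products.

The best current method keeps a *hidden target*, chosen by an ordinary online learner, and plays the nearest attainable point. Ichikawa et al. (2026) analyzed it under one linear constraint. Pineci and Xu (2026) proved that it is optimal on general convex sets. They bound the gap between target and action by a queue whose arrivals are the movements of the target. Against a comparator with path length $P$, their regret is $\widetilde O(\sqrt{(1+P)T/\mu})$, where $\mu$ is the probability of common demand.

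The policies used in practice have $P=\Theta(T)$. Stocking more on weekends is already enough. Such a policy may have few parameters and be easy to implement, since weekend demand removes the extra stock, yet no path-length bound says anything about it. Nor is it enough to give the base learner a richer class: Example 3.1 shows that this leads to linear regret.

This paper asks which classes of rapidly moving policies can be learned under inventory carryover, and at what rate. The answer turns on an example in Appendix B of Pineci and Xu. On a curved set, excess stock of size $\varepsilon$ in one product can exclude $\sqrt\varepsilon$ units of another. For slow comparators, this obstructs only one method of proof. We show that for feature-based comparators it limits every algorithm.

| Reference | Capacity set | Comparator | Regret |
|---|---|---|---|
| Hihat et al. (2023) | convex | constant | $\widetilde O(\sqrt T/\mu)$ |
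| Ichikawa et al. (2026) | one linear constraint | path length $P$ | $\widetilde O(\sqrt{L(1+P)T})$ |
| Pineci and Xu (2026) | convex | path length $P$ | $\widetilde O(\sqrt{(1+P)T/\mu})$ |
| **Theorem 4.1** | d.c., $\omega(\varepsilon)\asymp\varepsilon^\beta$ | linear or kernel | $\Theta(L^{\frac1{3-\beta}}T^{\frac{2-\beta}{3-\beta}})$ |
| **Theorem 4.1** | worst d.c. set | linear or kernel | $\Theta(L^{1/3}T^{2/3})$ |
| **Theorem 4.3** | d.c. polytope | any class | $\Theta(L\,V(\lceil T/L\rceil))$ |
| **Theorem 4.4** | any d.c. set | $k$ parameters | $O(\sqrt{kLT\log T})$ |
| **Theorem 4.5** | any convex body | any learnable class | $o(T)$ |

*Table 1. Adversarial OIO guarantees, up to problem-dependent factors. Here d.c. means downward closed, $\omega$ is the blocking modulus of Section 2.2, and $V$ is the minimax regret of the class without carryover. The new bounds hold against all feasible members of the class, whatever their path length.*

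### 1.1 Our contributions

1. **The exponent is a geometric quantity.** For every downward-closed convex set and every $\beta\in(0,1]$, linear policies admit regret $O(T^{(2-\beta)/(3-\beta)})$ if and only if $\omega(\varepsilon)=O(\varepsilon^\beta)$. On the nonnegative $\ell_p$ ball, the minimax exponent is $(2p-1)/(3p-1)$. The Euclidean lower bound holds with two products and the ordinary newsvendor loss.
2. **Every policy class has a sharp rate on downward-closed polytopes.** Carryover changes the minimax regret from $V(T)$ to $\Theta(L\,V(\lceil T/L\rceil))$.
3. **Curvature is costly only for rich classes.** Lipschitz classes with a fixed number of parameters have regret $\widetilde O(\sqrt T)$ on every downward-closed set.
4. **Learnability does not depend on the geometry.** Under common demand, every online learnable class has sublinear regret on every convex body.

The main step is to use excess stock as feedback. Suppose stock ordered in round $s$ exceeds the target in round $t$. A feasible comparator has no such excess. The learner must therefore have predicted more than the comparator in round $s$, or less in round $t$. This is a linear inequality in the prediction errors, and the learner can write it down without observing demand.

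### 1.2 Relation to prior work

**Online inventory optimization.** Hidden targets go back to Huh and Rusmevichientong (2009) and Shi et al. (2016). We keep the projection step used there and in the OIO papers above, and change the feedback sent to the base learner. The lower bound in Theorem 4.3 adapts the block constructions of Ichikawa et al. and of Pineci and Xu. Theorem 4.1 requires a different construction.

**Feature-based inventory control.** Ding et al. (2024) and Han et al. (2026) prove regret bounds with features and carryover for one product under stochastic demand models. Hihat and Fermanian (2024) tune feature-based policies by online gradient steps and evaluate them empirically. We know of no earlier minimax result for adversarial features and shared capacity.

**Online learning with constraints and memory.** Comparators that are feasible in hindsight, shrunken decision sets, and violation penalties are standard in constrained online learning (Mahdavi et al., 2012; Sinha and Vaze, 2024). There the learner may violate the constraints. Here it cannot, and the constraints depend on its earlier actions. Geulen et al. (2010) study finitely many experts that each manage a buffer.

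We borrow the constraint-set reduction of Cutkosky and Orabona (2018), batching (Arora et al., 2012), alternating copies for delayed feedback (Weinberger and Ordentlich, 2002), and the Prod update (Cesa-Bianchi et al., 2007).

### 1.3 Notation and Organization

The relations $\preceq,\succeq$ and the operations $\vee,\wedge,|\cdot|,(\cdot)^+$ act coordinatewise. We write $\asymp$ for equality up to constant factors. Section 2 gives the model, Section 3 the reduction, and Section 4 the minimax rates. Section 5 concludes. All omitted proofs are in the appendices.

## 2 Model and the blocking modulus

### 2.1 The OIO model with features

Let $\mathcal Y\subseteq\mathbb R^n_+$ be compact and convex with nonempty interior, and put $J(x)=\{y\in\mathcal Y:y\succeq x\}$. Starting from $x_1=0$, round $t$ proceeds as follows.

1. The learner sees the stock $x_t$, an offset $b_t\in\mathbb R^n$, and a context $c_{t,i}$ for each product $i$. It chooses $y_t\in J(x_t)$.
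2. The environment chooses a demand $d_t\succeq0$, a convex loss $\ell_t$, and a state $0\preceq x_{t+1}\preceq(y_t-d_t)^+$.
3. The learner observes $g_t\in\partial\ell_t(y_t)$.

The environment may be adaptive. Demand is not observed. For the newsvendor loss, sales data determine a valid $g_t$.

A policy class $\mathcal F$ is a set of functions from contexts to $[-1,1]$. Given known scales $\sigma\in\mathbb R^n_+$, the policy $f$ prescribes the levels
$$u_{t,i}=b_{t,i}+\sigma_i f(c_{t,i}).$$
One can read $b_t$ as a forecast and $f$ as a learned correction. Contexts may include the product's identity. The regret against $f$ is
$$R_T(f)=\sum_{t=1}^T\bigl(\ell_t(y_t)-\ell_t(u_t)\bigr).$$
Our main example is the class $\mathcal F_{\rm lin}$ of maps $c\mapsto\langle\theta,c\rangle$, where $\theta$ and $c$ lie in the unit ball of an infinite-dimensional Hilbert space. It covers kernel policies and linear policies of any dimension.

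Call $f$ **feasible** on the realized sequence if $u_t\in\mathcal Y$ and $u_{t+1}\succeq u_t-d_t$ for all $t$. Every constant level in $\mathcal Y$ is feasible. This is also the attainability condition behind Veinott's (1965) theorem: with exogenous data, feasible levels that minimize each round's conditional expected loss are optimal among all nonanticipating policies.

For other policies with levels in $\mathcal Y$, define the **overshoot**
$$o_{t,i}=\max_{s\le t}\Bigl(u_{s,i}-\sum_{q=s}^{t-1}d_{q,i}-u_{t,i}\Bigr)\ge0 .$$
It vanishes identically exactly when $f$ is feasible.

Except in Section 4.4, we assume that $\mathcal Y$ is **downward closed**: if $0\preceq y'\preceq y\in\mathcal Y$, then $y'\in\mathcal Y$. We use the norm
$$\|v\|=\min\{\lambda\ge0:|v|\in\lambda\mathcal Y\}.$$
Both this norm and its dual are monotone in $|v|$, and $\mathcal Y$ is the nonnegative part of the unit ball. Write $S=\|\sigma\|$ and $\bar y_i=\max_{y\in\mathcal Y}y_i$.

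**Assumption 2.1 (Bounded gradients and sell-out window).** We have $\|g_t\|_*\le1$. For a known integer $2\le L\le T$, the demand for each product $i$ over any $L$ consecutive rounds is at least $\bar y_i$.

The gradient bound is a normalization. The demand condition is that of Ichikawa et al. It also follows with high probability from the *uniformly probably positive demand* (UPPD) condition,
$$\mathbb P\bigl(\min_i d_{t,i}\ge\rho\mid\text{past}\bigr)\ge\mu .$$
Indeed, a union bound shows that, with probability at least $1-\delta$, every $B=\lceil\mu^{-1}\log(T/\delta)\rceil$ consecutive rounds contain such a demand. One may then take $L=B\lceil\max_i\bar y_i/\rho\rceil$.

Let $\mathcal R_T(\mathcal F,\mathcal Y,L)$ be the minimax value of $\mathbb E\sup_{f\text{ feasible}}R_T(f)$. Algorithms may randomize. The worst case is over scales with $S\le1$ and environments that satisfy Assumption 2.1 and admit a feasible policy.

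### 2.2 The blocking modulus

**Definition 2.2.** For $\varepsilon\in(0,1]$, let
$$\omega(\varepsilon)=\sup\bigl\{\operatorname{dist}(z,J(x)):x,z\in\mathcal Y,\ \|(x-z)^+\|\le\varepsilon\bigr\},\qquad \Lambda(\varepsilon)=\sup_{\varepsilon\le s\le1}\frac{\omega(s)}s .$$

Thus $\omega(\varepsilon)$ is the largest distance from a target that excess stock of size $\varepsilon$ can force. We always have $\varepsilon\le\omega(\varepsilon)\le2$ and $1\le\Lambda(\varepsilon)\le2/\varepsilon$.

**Proposition 2.3 (Examples).**

1. On a polytope, $\omega(\varepsilon)\le\kappa\varepsilon$ for some constant $\kappa$.
2. On the nonnegative $\ell_p$ ball, with $1\le p<\infty$ and $n\ge2$, we have $\varepsilon^{1/p}\le\omega(\varepsilon)\le3\varepsilon^{1/p}$.
3. On the set $\{y\succeq0:y_1+y_2^2\le1\}$ of Pineci and Xu, $\omega(\varepsilon)\asymp\sqrt\varepsilon$.

### 2.3 The base learner

Consider the following scalar game, which has no inventory. In round $k$, the adversary shows $c_k$, the learner predicts $\hat y_k\in\mathbb R$, and the adversary chooses $\chi_k\in\{\pm1\}$. Let $V(N)$ be the minimax value of
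$$\sup_{f\in\mathcal F}\sum_{k=1}^N\chi_k\bigl(\hat y_k-f(c_k)\bigr).$$
This is the standard linearized form of online regression (see Rakhlin et al., 2015). The class is *online learnable* if $V(N)=o(N)$.

**Assumption 2.4 (Base learner).** For some $N$ and $V$, we have a deterministic learner whose regret after any number $k$ of rounds is at most $(k/N+1)V$.

Any $V>V(N)$ is attainable by restarting every $N$ rounds (Appendix A). For $\mathcal F_{\rm lin}$ we have $V(N)=\sqrt N$, and unprojected gradient descent with stepsize $N^{-1/2}$ satisfies the assumption with $V=\sqrt N$. No movement bound is required.

## 3 The excess-stock reduction

We first show why loss gradients alone are the wrong feedback.

**Example 3.1.** Let $\mathcal Y=[0,1]$, with lost-sales dynamics. Odd rounds have loss $-y/2$ and no demand. Even rounds have loss $y$ and demand $1$. Policies choose one level for odd rounds and another for even rounds. A no-regret base learner that receives only the $g_t$ has odd-round targets whose average tends to $1$. This stock remains in the even round, so the total loss is at least $T/4-o(T)$. The zero policy has loss $0$.

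We divide time into blocks of $L$ rounds and use one predictor $\hat f_j$ throughout block $j$. Let $j(t)$ be the block containing $t$. A **charge** issued in round $t$ is an affine function of the unknown comparator,
$$\Gamma(f)=\sum_{t-L<s\le t}\ \sum_i\gamma_{s,i}\bigl(\hat f_{j(s)}(c_{s,i})-f(c_{s,i})\bigr),$$
whose coefficients are known at the end of round $t$. Its **mass** is $|\Gamma|=\sum_{s,i}|\gamma_{s,i}|$.

**Algorithm 1 (Hidden targets with excess-stock feedback).** Fix a margin $\varepsilon\in(0,1]$. In round $t$:

1. Predict $v_{t,i}=b_{t,i}+\sigma_i\hat f_{j(t)}(c_{t,i})$. Write $\xi_t=v_t-u_t$ for the error, viewed as a function of $f$.
2. Let $w_t\preceq v_t^+$ be a nearest point of $\mathcal Y$ to $v_t$. Let $\nu_t$ be a subgradient of $\operatorname{dist}(\cdot,\mathcal Y)$ at $v_t$.
3. Set the target $z_t=(1-\varepsilon)w_t$. Play a nearest point $y_t\preceq x_t\vee z_t$ of $J(x_t)$ to $z_t$.
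4. Form the charge $P_t=\langle g_t+\nu_t,\xi_t\rangle$.
5. Let $e_t=(x_t-z_t)^+$. If $\|e_t\|>\varepsilon$, declare an **alarm**. Choose $a_t\succeq0$, supported where $e_t$ is positive, with $\|a_t\|_*\le1$ and $\langle a_t,e_t\rangle=\|e_t\|$. Let $s(t,i)$ be the last round $s<t$ with $e_{s,i}=0$. Form
$$Q_t=\sum_i a_{t,i}\,\xi_{s(t,i),i}+\langle\nu_t-a_t,\xi_t\rangle .$$

The required nearest points exist by downward closure and monotonicity of the norm. Take any nearest point and replace it by its minimum with the stated upper bound. The round $s(t,i)$ exists because $e_1=0$.

**Proposition 3.2 (Excess stock certifies prediction error).** Under Assumption 2.1, $P_t$ and $Q_t$ are charges with $|P_t|\le2S$ and $|Q_t|\le3S$. For every $f$ whose levels lie in $\mathcal Y$:

1. In every round, $\ell_t(y_t)-\ell_t(u_t)\le P_t(f)+\|y_t-w_t\|$.
2. Without an alarm, $\|y_t-w_t\|\le2\varepsilon$. At an alarm, $\|y_t-w_t\|\le\varepsilon+\Lambda(\varepsilon)\|e_t\|$.
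3. At an alarm, $\|e_t\|\le Q_t(f)+\|o_t\|$.

Part 3 takes the place of the movement bound in earlier analyses. The next lemma turns charges into updates.

**Lemma 3.3 (Learning from charges).** Under Assumption 2.4, suppose the charges $\Gamma_t$ issued within any one block have total mass at most a known $M$. There is a deterministic choice of the predictors such that, on every sequence and for every $f\in\mathcal F$,
$$\sum_t\Gamma_t(f)\le\frac VN\sum_t|\Gamma_t|+4MV .$$

**Theorem 3.4 (Reduction to online regression).** Under Assumptions 2.1 and 2.4, let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge6SV/N$. Run Algorithm 1 with the predictors of Lemma 3.3 for
$$\Gamma_t=P_t+2\Lambda(\varepsilon)\,Q_t\,\mathbf 1\{\text{alarm at }t\}.$$
Then, on every sequence and for every $f\in\mathcal F$ whose levels lie in $\mathcal Y$,
$$R_T(f)\le3\varepsilon T+32\,\Lambda(\varepsilon)\,SLV+2\Lambda(\varepsilon)\sum_t\|o_t\| .$$

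**Proof idea.** Alarms produce charges of large mass, and there may be many of them. However, each alarm is charged twice its cost. Since its excess is larger than $\varepsilon$, this leaves a surplus of at least $\Lambda(\varepsilon)\varepsilon$. The surplus pays for the alarm's contribution to the first term in Lemma 3.3, so the number of alarms cancels.

For $\mathcal F_{\rm lin}$, the predictor update is one gradient step per block; see (2) in Appendix B. For a general class it averages over simulated runs of the base learner, and we do not claim that this is efficient.

## 4 Minimax guarantees

### 4.1 Linear policies and the optimal exponent

**Theorem 4.1 (The blocking modulus determines the rate).** Write $\mathcal R_T=\mathcal R_T(\mathcal F_{\rm lin},\mathcal Y,L)$, and let $\beta\in(0,1]$.

1. For every downward-closed $\mathcal Y$ and fixed $L\ge2$,
$$\mathcal R_T=O\bigl(T^{\frac{2-\beta}{3-\beta}}\bigr)\quad\Longleftrightarrow\quad\omega(\varepsilon)=O(\varepsilon^\beta).$$
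2. If $c_1\varepsilon^\beta\le\omega(\varepsilon)\le c_2\varepsilon^\beta$ on $(0,1]$ with $c_1>0$, then for all $2\le L\le T$,
$$\mathcal R_T\asymp L^{\frac1{3-\beta}}\,T^{\frac{2-\beta}{3-\beta}},$$
with constants depending only on $c_1,c_2,\beta$.
3. For all $2\le L\le T$, we have $\sup_{\mathcal Y}\mathcal R_T\asymp L^{1/3}T^{2/3}$, with universal constants.

The case $\beta=1$ of part 1 says that $\sqrt T$ regret is possible exactly when
$$\operatorname{dist}(z,J(x))\le\kappa\|(x-z)^+\|\qquad\text{for all }x,z\in\mathcal Y$$
for some $\kappa$. This is the productwise comparison that Pineci and Xu showed can fail and that their analysis of slow comparators avoids.

**Proof idea for the lower bound.** Take a stock vector $x$ that exceeds a target $z$ by $\varepsilon$ and keeps the system at distance $h\gg\varepsilon$ from it. Each trial first rewards holding $x$. With probability about $\varepsilon/h$, it then rewards moving to $z$. Leaving room for $z$ costs about $\varepsilon$ per round, and leaving no room costs the same in expectation.

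The comparator leaves room only in the rare trials. Each of these uses $\varepsilon^2$ of its squared norm, so it can keep doing this for about $h/\varepsilon^3$ trials. The resulting regret is of order $\min\{\varepsilon T,Lh/\varepsilon^2\}$.

These instances are oblivious and satisfy UPPD with $\mu=1/(2L)$. They therefore lie within the model in which constant comparators have $\widetilde O(\sqrt T)$ regret. The effect also occurs with the usual inventory loss.

**Proposition 4.2 (Newsvendor loss).** On the nonnegative Euclidean unit disk, with $L=3$ and $\ell_t(y)=\|y-d_t\|_1$, every algorithm has worst-case expected regret $\Omega(T^{3/5})$ against feasible members of $\mathcal F_{\rm lin}$. This holds even if demand is observed.

### 4.2 Arbitrary policy classes

**Theorem 4.3.** For every class $\mathcal F$ and every downward-closed $\mathcal Y$,
$$\mathcal R_T(\mathcal F,\mathcal Y,L)\ge\tfrac1{24}\,L\,V(\lceil T/L\rceil).$$
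If $\omega(\varepsilon)\le\kappa\varepsilon$ on $(0,1]$, then also
$$\mathcal R_T(\mathcal F,\mathcal Y,L)\le50\kappa\,L\,V(\lceil T/L\rceil).$$
For every downward-closed $\mathcal Y$ and fixed $L$, the minimax regret is $o(T)$ if and only if $\mathcal F$ is online learnable.

For one linear warehouse constraint, rescaling coordinates and applying Proposition 2.3 with $p=1$ gives $\kappa\le3$. The constants are then universal.

### 4.3 Classes with few parameters

Let $\mathcal N(\eta)$ be the smallest size of a family of $[-1,1]$-valued functions that approximates each member of $\mathcal F$ uniformly to within $\eta$.

**Theorem 4.4.** For every downward-closed $\mathcal Y$ and every $\eta>0$,
$$\mathcal R_T(\mathcal F,\mathcal Y,L)\le48\eta T+\frac{24L\log\mathcal N(\eta)}\eta .$$

If $\log\mathcal N(\eta)\le k\log(C/\eta)$, this is $O(\sqrt{kLT\log T})$. The larger exponents in Theorem 4.1 therefore require a feature dimension that grows polynomially with $T$. Our constructions use at most $T$ dimensions.

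### 4.4 General convex bodies

We now drop downward closure and use the norm $\|\cdot\|_\infty$. After rescaling, suppose that $\mathcal Y\subseteq[0,1]^n$ contains an $\ell_\infty$ ball of radius $r$. Assume $\|g_t\|_1\le1$ and $\|\sigma\|_\infty\le1$. In place of Assumption 2.1, suppose that any $B$ consecutive rounds include one with $\min_i d_{t,i}\ge\rho$, where $0<\rho\le1$. As noted above, UPPD gives this with high probability.

**Theorem 4.5.** For $\varepsilon\in(0,1]$, let
$$\tau=B\Bigl(\lceil1/\rho\rceil+\Bigl\lceil\frac{\log(1/\varepsilon)}{\log(1+\rho)}\Bigr\rceil\Bigr).$$
Each of the following bounds is attained by a deterministic algorithm, simultaneously for all feasible $f$.

1. Under Assumption 2.4 with $\varepsilon r\ge8V/N$, we have $R_T(f)\le3\varepsilon T+\tau+72\tau V/(\varepsilon r)$.
2. We have $R_T(f)\le3\varepsilon T+\tau+768\,\tau\log\mathcal N(\varepsilon r/24)/(\varepsilon r)$.

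Under UPPD, every online learnable class thus has regret $o(T)$ with high probability. The bounds are $\widetilde O\bigl((\mu\rho)^{-1/3}(T/r)^{2/3}\bigr)$ for linear policies and $\widetilde O\bigl(\sqrt{kT/(\mu\rho r)}\bigr)$ for classes with $k$ parameters.

## 5 Conclusion

Rapid movement of a policy is no barrier to learning it under carryover, provided that its levels can be implemented. The cost of learning comes from small prediction errors that leave stock in the way of later orders. The capacity set determines how much these errors are amplified, and with it the minimax exponent for linear and kernel policies.

Three questions remain open. Our matching bounds require downward closure. Our algorithms use the demand window as an input. Finally, for a policy whose levels are not feasible, Theorem 3.4 pays for its overshoot and does not compete exactly with the cost of its projected trajectory.

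## Appendix A. Omitted proofs from Section 2

**Proof of Proposition 2.3.** Hoffman's (1952) bound states that each matrix $A$ has a constant $C_A$ such that
$$\operatorname{dist}(z,\{y:Ay\preceq b\})\le C_A\|(Az-b)^+\|_\infty$$
for all $z$ and all $b$ for which the set is nonempty. For a polytope, the matrix defining $J(x)$ does not depend on $x$. A point $z\in\mathcal Y$ can violate only the constraints $y\succeq x$. This proves part 1.

For part 2, let $\|(x-z)^+\|\le\varepsilon$ and put $m=x\vee z$. Then $\|m-z\|\le\varepsilon$ and $\|m\|\le1+\varepsilon$. If $m\in\mathcal Y$, the distance from $z$ to $J(x)$ is at most $\varepsilon$. Otherwise choose $y$ on the segment $[x,m]$ with $\|y\|=1$. Then $y\in J(x)$ and
$$\|m-y\|^p\le\sum_i(m_i^p-y_i^p)\le(1+\varepsilon)^p-1\le2^p\varepsilon .$$
Hence $\omega(\varepsilon)\le\varepsilon+2\varepsilon^{1/p}\le3\varepsilon^{1/p}$. For the lower bound, take $x=(1,0,\dots,0)$ and $z=(1-\varepsilon,\varepsilon^{1/p},0,\dots,0)$, and note that $J(x)=\{x\}$.

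In part 3, the same choice of $y$ gives $(m_1-y_1)+(m_2-y_2)^2\le3\varepsilon$. The lower bound uses $x=(1,0)$ and $z=(1-\varepsilon,\sqrt\varepsilon)$. ∎

**Facts about the scalar game.** The game has finite horizon and perfect information. By backward induction, both players have strategies that come arbitrarily close to its value.

A learner with regret at most $V$ after $N$ rounds also has regret at most $V$ on every prefix. To see this, fix $f$ and extend the prefix with signs that make each further term nonnegative. Hence $V(N)$ is nondecreasing. Restarting gives Assumption 2.4 and $V(2N)\le2V(N)$.

For $\mathcal F_{\rm lin}$, start from $\theta_1=0$ and set $\theta_{k+1}=\theta_k-\chi_kc_k/\sqrt N$. Expanding $\|\theta_{k+1}-\theta\|_2^2$ and summing bounds the regret after $k$ rounds by $\sqrt N/2+k/(2\sqrt N)$. Conversely, orthonormal contexts and signs with $\chi_k\hat y_k\ge0$ force regret $\sqrt N$ against $\theta=-N^{-1/2}\sum_k\chi_kc_k$.

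## Appendix B. Omitted proofs from Section 3

### B.1 Proof of Proposition 3.2

The distance function is convex and 1-Lipschitz, and it vanishes at $u_t$. Hence $\|\nu_t\|_*\le1$ and $\|v_t-w_t\|\le\langle\nu_t,\xi_t\rangle$. For every vector $a$, it follows that
$$\langle a,w_t-u_t\rangle\le\bigl\langle a+\|a\|_*\nu_t,\ \xi_t\bigr\rangle.\tag{1}$$
Since $\langle\nu_t,\xi_t\rangle\ge0$, we may replace $\|a\|_*$ in (1) by any larger number. The mass bounds follow from $\sum_i|a_i|\sigma_i\le\|a\|_*S$.

*Part 1.* By convexity,
$$\ell_t(y_t)-\ell_t(u_t)\le\langle g_t,w_t-u_t\rangle+\|y_t-w_t\|.$$
Now apply (1).

*Part 2.* We have $\|z_t-w_t\|\le\varepsilon$. Also $x_t\in\mathcal Y$, by downward closure. If $\|e_t\|\le\varepsilon$, then $x_t\vee z_t=z_t+e_t$ has norm at most $1$. It therefore lies in $J(x_t)$, and $\|y_t-z_t\|\le\varepsilon$. Otherwise $\varepsilon<\|e_t\|\le1$, and
$$\|y_t-z_t\|\le\omega(\|e_t\|)\le\Lambda(\varepsilon)\|e_t\|.$$

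*Part 3.* Fix $i$ with $e_{t,i}>0$. Put $s=s(t,i)$ and $D=\sum_{q=s}^{t-1}d_{q,i}$. Since $e_{s,i}=0$, we have $y_{s,i}\le z_{s,i}$. For $s<q\le t$ we have $e_{q,i}>0$, so $y_{q,i}=x_{q,i}>0$. The dynamics then give
$$0<x_{t,i}\le z_{s,i}-D .$$
In particular $D<\bar y_i$, so $t-s<L$ and $Q_t$ is a charge. Moreover $w_{s,i}>0$, so $w_{s,i}\le v_{s,i}$. Therefore
$$0<e_{t,i}\le z_{s,i}-z_{t,i}-D\le(1-\varepsilon)(w_{s,i}-w_{t,i}-D)\le v_{s,i}-w_{t,i}-D .$$
The definition of overshoot gives $-D\le o_{t,i}+u_{t,i}-u_{s,i}$. Hence
$$e_{t,i}\le\xi_{s,i}-(w_{t,i}-u_{t,i})+o_{t,i}.$$
Multiply by $a_{t,i}$, sum over $i$, and apply (1) with $a=-a_t$. ∎

### B.2 Proof of Lemma 3.3

Collect into a list the terms $(\gamma,c)$ of all charges that refer to rounds of block $j$. These terms are issued in blocks $j$ and $j+1$. Their total mass $m_j$ is therefore at most $2M$, and the list is complete before block $j+2$ begins.

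Consider a randomized simulation with two copies of the base learner, one for odd blocks and one for even blocks. Let $\tilde f_j(c)$ be the prediction that the relevant copy would make on context $c$ just before processing list $j$. To process the list, select at most one term, choosing $(\gamma,c)$ with probability $|\gamma|/(2M)$. If a term is selected, give the copy the example $(c,\operatorname{sign}\gamma)$.

Define $\hat f_j=\mathbb E\tilde f_j$, where the expectation is over the simulation with the realized lists held fixed. This finite average depends only on lists $j-2,j-4,\dots$. It is thus a deterministic online rule.

Now fix the realized lists and any $f$. The expected regret incurred by the simulated copy on list $j$ equals
$$\frac1{2M}\sum_{(\gamma,c)\text{ in list }j}\gamma\bigl(\hat f_j(c)-f(c)\bigr).$$
The expected total number of examples is $\sum_jm_j/(2M)$. Apply Assumption 2.4 to both copies and take expectations:
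$$\frac1{2M}\sum_t\Gamma_t(f)\le\frac VN\cdot\frac{\sum_t|\Gamma_t|}{2M}+2V .$$
Multiplying by $2M$ proves the lemma. ∎

Gradient descent is linear in the examples. For $\mathcal F_{\rm lin}$ we therefore get $\hat f_j=\langle\theta_j,\cdot\rangle$, where $\theta_1=\theta_2=0$ and
$$\theta_{j+2}=\theta_j-\frac1{2M\sqrt N}\sum_{(\gamma,c)\text{ in list }j}\gamma c.\tag{2}$$

### B.3 Proof of Theorem 3.4

Write $\Lambda=\Lambda(\varepsilon)$, and let $A$ be the number of alarms. At an alarm, part 3 of Proposition 3.2 gives
$$\Lambda\|e_t\|\le2\Lambda\|e_t\|-\Lambda\varepsilon\le2\Lambda Q_t(f)+2\Lambda\|o_t\|-\Lambda\varepsilon .$$
Combining this with parts 1 and 2,
$$R_T(f)\le\sum_t\Gamma_t(f)+2\varepsilon T-\Lambda\varepsilon A+2\Lambda\sum_t\|o_t\| .$$
The total mass is at most $2ST+6\Lambda SA$. Since $\Lambda\ge1$, we may take $M=8\Lambda SL$. Lemma 3.3 and the condition $6SV/N\le\varepsilon$ give
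$$\sum_t\Gamma_t(f)\le\varepsilon T/3+\Lambda\varepsilon A+32\Lambda SLV .$$
The terms in $A$ cancel, which proves the bound. ∎

## Appendix C. Omitted proofs from Section 4

All lower bounds use the dynamics $x_{t+1}=(y_t-d_t)^+$. Except in Proposition 4.2, they use $K=\lfloor T/(2H)\rfloor$ *trials* of $2H$ rounds, where $H=\lfloor L/2\rfloor$. Note that $H\ge L/3$ and $HK\ge T/4$.

The last round of each trial has demand $\bar y$. An *idle* round has zero loss and demand $\bar y$, and all rounds after the last trial are idle. The sell-out condition therefore holds.

### C.1 A lower bound at one scale

We need blocking that survives a small reduction in stock. Define
$$\Delta(\varepsilon)=\sup_{\substack{x,z\in\mathcal Y\\ \|(x-z)^+\|\le\varepsilon}}\operatorname{dist}\Bigl(z,\ \{y\in\mathcal Y:\|(x-y)^+\|\le\varepsilon/2\}\Bigr).$$

**Lemma C.1.** For every integer $k_0\ge1$,
$$\omega(\varepsilon)\le\sum_{k=0}^{k_0-1}\Delta(2^{-k}\varepsilon)+\omega(2^{-k_0}\varepsilon).$$
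Moreover, $\omega(\varepsilon)\le\sum_{k\ge0}\Delta(2^{-k}\varepsilon)$.

*Proof.* Take $x,z^0\in\mathcal Y$ with $\|(x-z^0)^+\|\le\varepsilon$. Let $z^{k+1}$ be a nearest point to $z^k$ in the nonempty compact set $\{y\in\mathcal Y:\|(x-y)^+\|\le2^{-k-1}\varepsilon\}$. Then $\|z^{k+1}-z^k\|\le\Delta(2^{-k}\varepsilon)$. The first claim follows from the triangle inequality. The second follows because every limit point of $(z^k)$ lies in $J(x)$. ∎

**Lemma C.2.** If $\Delta(\varepsilon)>4\varepsilon$, then
$$\mathcal R_T(\mathcal F_{\rm lin},\mathcal Y,L)\ge\frac1{96}\min\Bigl\{\varepsilon T,\ \frac{L\Delta(\varepsilon)}{\varepsilon^2}\Bigr\}.$$

*Proof.* Fix $h\in[4\varepsilon,\Delta(\varepsilon))$, and choose $x,z$ for which the distance in the definition of $\Delta(\varepsilon)$ is at least $h$. Put
$$\sigma=(x-z)^+/\varepsilon,\qquad\pi=\varepsilon/(2h)\le1/8,\qquad m=\lfloor\varepsilon^{-2}\rfloor .$$
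Then $S\le1$. Let $\phi_1,\dots,\phi_K$ be orthonormal contexts.

**The instance.** Mark each trial *rare* independently with probability $\pi$. A trial is *active* if fewer than $m$ earlier trials are rare. Inactive trials consist of idle rounds, and idle rounds have zero offsets and contexts. Active trial $k$ is as follows.

| Rounds | Offset | Context of every product | Loss |
|---|---|---|---|
| first $H$ | $x$ | $\phi_k$ | $\lVert(x-y)^+\rVert$ |
| last $H$, if rare | $z$ | $0$ | $\lVert y-z\rVert$ |
| last $H$, otherwise | $x$ | $0$ | $0$ |

These losses are convex, nonnegative, and 1-Lipschitz. In each round of the trial other than the last, demand is independently $\bar y$ with probability $1/(2L)$ and zero otherwise. Thus UPPD holds with $\mu=1/(2L)$ and $\rho=\min_i\bar y_i$.

**The comparator.** Let $\theta=-\varepsilon\sum\phi_k$, summed over the rare active trials. Then $\|\theta\|_2^2\le m\varepsilon^2\le1$. In an ordinary active trial, this policy holds $x$ throughout. In a rare one, it holds $x\wedge z$ and then $z$. Its levels lie in $\mathcal Y$ and never decrease within a trial, so it is feasible. Its expected loss in an active trial is at most $\pi H\varepsilon\le H\varepsilon/8$.

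**The learner.** Condition on the history before an active trial. With probability at least $1/2$, independently of the trial's mark, no demand occurs before its last round. Condition also on this event. The learner's levels are then nondecreasing during the trial, and its level $y$ in the $H$th round is independent of the mark. There are two cases.

- If $\|(x-y)^+\|>\varepsilon/2$, the learner loses at least $H\varepsilon/2$ in the first half.
- Otherwise every later level $y'$ in the trial satisfies $\|(x-y')^+\|\le\varepsilon/2$, and so $\|y'-z\|\ge h$. The expected loss in the second half is at least $\pi Hh=H\varepsilon/2$.

Removing the conditioning on demand, the learner's expected loss is at least $H\varepsilon/4$. Each active trial therefore contributes at least $H\varepsilon/8$ to the expected regret.

**The number of active trials.** If $k\le\min\{K,\lceil m/(2\pi)\rceil\}$, Markov's inequality shows that trial $k$ is active with probability at least $1/2$. Since $m/(2\pi)\ge h/(2\varepsilon^3)$, the expected regret is at least
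$$\frac{H\varepsilon}{16}\min\Bigl\{K,\frac h{2\varepsilon^3}\Bigr\}\ge\min\Bigl\{\frac{\varepsilon T}{64},\frac{Lh}{96\varepsilon^2}\Bigr\}.$$
Let $h\uparrow\Delta(\varepsilon)$. ∎

### C.2 Proof of Theorem 4.1

**Upper bounds.** Given $\varepsilon\in(0,1]$, take $N=\lceil36/\varepsilon^2\rceil$ and $V=\sqrt N\le7/\varepsilon$. Theorem 3.4 gives
$$\mathcal R_T\le3\varepsilon T+224\,L\Lambda(\varepsilon)/\varepsilon .$$
Suppose $\omega(s)\le cs^\beta$ on $(0,1]$, where $\beta\in[0,1]$. Then $\Lambda(\varepsilon)\le c\varepsilon^{\beta-1}$. Choose
$$\varepsilon=(L/T)^{1/(3-\beta)},\qquad\text{so that}\qquad L\varepsilon^{\beta-2}=\varepsilon T=L^{\frac1{3-\beta}}T^{\frac{2-\beta}{3-\beta}}.\tag{3}$$
This gives $\mathcal R_T\le(3+224c)\varepsilon T$. All three upper bounds follow, with $\beta=0$ and $c=2$ for part 3.

**Necessity in part 1.** Suppose $\mathcal R_T\le CT^{(2-\beta)/(3-\beta)}$ for all $T\ge L$. If $\Delta(\varepsilon)>4\varepsilon$, take $T=\lfloor L\Delta(\varepsilon)/\varepsilon^3\rfloor\ge L$. Lemma C.2 gives $\mathcal R_T\ge\varepsilon T/96$, and hence $T\le(96C/\varepsilon)^{3-\beta}$. Therefore
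$$\Delta(\varepsilon)\le2\varepsilon^3T/L\le(96C)^{3-\beta}\varepsilon^\beta .$$
In the other case, $\Delta(\varepsilon)\le4\varepsilon\le4\varepsilon^\beta$. Summing the geometric series in Lemma C.1 gives $\omega(\varepsilon)=O(\varepsilon^\beta)$.

**Lower bound in part 2.** Take $\varepsilon$ as in (3), and fix $k_0\ge1$ with $c_22^{-k_0\beta}\le c_1/2$. By Lemma C.1, some $\varepsilon'\in[2^{-k_0}\varepsilon,\varepsilon]$ satisfies
$$\Delta(\varepsilon')\ge c_1\varepsilon^\beta/(2k_0).$$
If $\beta<1$ and $\varepsilon$ is below a constant $\varepsilon_0(c_1,c_2,\beta)$, this exceeds $4\varepsilon'$. Lemma C.2 at scale $\varepsilon'$, together with (3), then gives $\mathcal R_T=\Omega(\varepsilon T)$.

If $\beta=1$ or $\varepsilon\ge\varepsilon_0$, use the lower bound of Theorem 4.3, which is proved independently in Appendix C.4. It gives
$$\mathcal R_T\ge\sqrt{LT}/24=\varepsilon^{(1-\beta)/2}\,\varepsilon T/24=\Omega(\varepsilon T).$$

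**Lower bound in part 3.** Let $\varepsilon=(L/T)^{1/3}/10$ and
$$\mathcal Y=\{y\in\mathbb R_+^2:y_1+\varepsilon y_2\le1,\ y_2\le1\}.$$
Its norm is $\max\{|v_1|+\varepsilon|v_2|,|v_2|\}$. Take $x=(1,0)$ and $z=(1-\varepsilon,1)$. Any $y\in\mathcal Y$ with $y_1\ge1-\varepsilon/2$ has $y_2\le1/2$. Thus $\Delta(\varepsilon)\ge1/2>4\varepsilon$, and Lemma C.2 gives $\mathcal R_T\ge\varepsilon T/96$. ∎

### C.3 Proof of Proposition 4.2

Take $T$ large enough that $\varepsilon=T^{-2/5}\le1/16$. Put
$$\pi=\sqrt\varepsilon,\quad m=\lfloor\varepsilon^{-2}\rfloor,\quad x=\sigma=(1,0),\quad z=(1-\varepsilon,\sqrt\varepsilon),\quad y^*=(1,1)/\sqrt2 .$$
Use trials of three rounds, marked rare and active as in Lemma C.2.

| Active trial | Demands | Comparator levels |
|---|---|---|
| ordinary | $x,\ x,\ (1,1)$ | $x,\ x,\ y^*$ |
| rare | $0,\ z,\ (1,1)$ | $(1-\varepsilon,0),\ z,\ y^*$ |

All other rounds have demand $(1,1)$ and comparator level $y^*$. The first round of active trial $k$ has offset $x$ and context $\phi_k$. Every other round has zero context and offset equal to the comparator level. The vector $\theta$ from Lemma C.2 produces these levels. They are feasible, and they minimize the loss in every round except the first round of a rare trial.

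Suppose the learner stocks $1-s$ units of product 1 in the first round of an active trial. Its expected regret in that round is at least
$$(1-\pi)s+\pi(\varepsilon-s)\ge s/2 .$$
If the trial is rare, it can stock at most $\sqrt{2s}$ units of product 2 in the second round. When $s\le\varepsilon/8$, this costs at least $\pi\sqrt\varepsilon/2=\varepsilon/2$ in expectation. Hence each active trial contributes at least $\varepsilon/16$.

The expected number of active trials is at least $\frac12\min\{\lfloor T/3\rfloor,m/(2\pi)\}=\Omega(T)$. The expected regret is therefore $\Omega(\varepsilon T)=\Omega(T^{3/5})$. ∎

### C.4 Proof of Theorem 4.3

**Upper bound.** Take $N=\lceil T/L\rceil$, $V>V(N)$, and $\varepsilon=6V/N$. If $\varepsilon>1$, use the trivial bound $2T\le3\varepsilon T$. Otherwise apply Theorem 3.4 with $1\le\Lambda(\varepsilon)\le\kappa$. In both cases the regret is at most $18LV+32\kappa LV\le50\kappa LV$. Let $V\downarrow V(N)$.

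**Lower bound.** Choose $\sigma\succeq0$ with $\|\sigma\|=1/2$, and $a\succeq0$ with $\|a\|_*=1$ and $\langle a,\sigma\rangle=1/2$. Set $b_t=\sigma$ in all rounds. Within a trial, demand is zero except in the last round.

The environment simulates a near-optimal adversary for the $K$-round scalar game. Throughout trial $k$, it shows that adversary's context $c_k$ for every product. Each $f$ then holds the constant level $(1+f(c_k))\sigma\in\mathcal Y$, so each $f$ is feasible.

The first $H$ rounds of the trial have loss $-\langle a,\cdot\rangle/2$. Let $y$ be the learner's level in the $H$th round. Report $\hat y_k=2\langle a,y\rangle-1$ to the scalar adversary and obtain its sign $\chi_k$. The last $H$ rounds have loss $(1+\chi_k)\langle a,\cdot\rangle/2$.

The learner's levels are nondecreasing during the trial, so its loss is at least
$$H\chi_k\langle a,y\rangle/2=H\chi_k(1+\hat y_k)/4 .$$
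The loss of $f$ is $H\chi_k(1+f(c_k))/4$. The minimax regret is therefore at least $HV(K)/4$. Since $H\ge L/3$ and $2K\ge\lceil T/L\rceil$, the stated bound follows.

**Learnability.** Necessity follows from the lower bound. For sufficiency, fix $\varepsilon\in(0,1]$ and choose $N$ with $6V(N)/N<\varepsilon$. Theorem 3.4 gives $\limsup_T\mathcal R_T/T\le3\varepsilon$. ∎

### C.5 Proof of Theorem 4.4

We replace Lemma 3.3 by a rule that controls the number of blocks containing an alarm.

**Lemma C.3.** Let $\eta\in(0,1]$ and $\mathcal N(\eta)<\infty$. Suppose each $P_t$ refers only to round $t$, and all $P_t$ and $Q_t$ have mass at most $m$. There is a deterministic choice of predictors with the following property. If $f\in\mathcal F$ satisfies $Q_t(f)\ge6m\eta$ at every alarm, and $A$ blocks contain an alarm, then
$$\sum_tP_t(f)+mLA\le4m\eta T+\frac{8mL\log\mathcal N(\eta)}\eta .$$

*Proof.* Maintain a distribution $\psi_j$ on a smallest $\eta$-cover, starting from the uniform distribution. Let $\hat f_j$ be its mean. Call block $j$ *corrective* if it contains an alarm and is not immediately preceded by a corrective block. Define
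$$U_j=\frac1{mL}\sum_{t:\,j(t)=j}P_t .$$
In a corrective block, let $W_j$ be $Q_t/m$ for the block's first alarm, with every occurrence of $\hat f_{j-1}$ replaced by $\hat f_j$. In other blocks, let $W_j=0$.

On the cover, $U_j$ and $W_j$ take values in $[-2,2]$ and have mean zero under $\psi_j$. Hence
$$\psi_{j+1}=\psi_j\cdot\bigl(1+(\eta U_j+W_j)/8\bigr)$$
is again a distribution. After a block that is not corrective, $\|\hat f_{j+1}-\hat f_j\|_\infty\le\eta$.

Let $f'$ be a member of the cover within $\eta$ of $f$. In a corrective block, replacing $f$ by $f'$ and replacing $\hat f_{j-1}$ by $\hat f_j$ each change $Q_t/m$ by at most $\eta$. So $W_j(f')\ge4\eta$ there, and $0\le W_j(f')\le2$ in every block.

Put $a=(\eta U_j(f')+W_j(f'))/8$. Then $|a|\le1/2$ and $a^2\le(\eta^2+W_j(f')/2)/8$. Consequently
$$\log(1+a)\ge a-a^2\ge\tfrac18\bigl(\eta U_j(f')+W_j(f')/2-\eta^2\bigr).$$
Sum over blocks and use that the final weight of $f'$ is at most $1$. If $A'$ blocks are corrective, we obtain
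$$\sum_jU_j(f')+2A'\le\eta\lceil T/L\rceil+8\log\mathcal N(\eta)/\eta .$$
Every block with an alarm is corrective or follows a corrective block, so $A\le2A'$. Also $U_j(f)\le U_j(f')+\eta$ and $L\lceil T/L\rceil\le2T$. Multiplying by $mL$ finishes the proof. ∎

To prove Theorem 4.4, assume $\varepsilon:=18\eta\le1$, since otherwise the bound exceeds $2T$. Run Algorithm 1 with the predictors of Lemma C.3 and $m=3$. For feasible $f$, Proposition 3.2 gives $Q_t(f)>\varepsilon=6m\eta$ at every alarm. Using $\|y_t-w_t\|\le2$ at alarms,
$$R_T(f)\le\sum_tP_t(f)+2\varepsilon T+2LA\le48\eta T+24L\log\mathcal N(\eta)/\eta .\qquad∎$$

### C.6 Proof of Theorem 4.5

Assume $\tau\le T$, since otherwise both bounds are trivial. Use blocks of length $L=\tau$, and let $y^\circ$ be the center of the inscribed ball. Define $v_t,\xi_t,\nu_t,P_t$ as in Algorithm 1, and let $w_t$ be any nearest point of $\mathcal Y$ to $v_t$. Inequality (1) and part 1 of Proposition 3.2 do not use downward closure, and $|P_t|\le2$.

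**The implementation.** Call round $t$ a *shock* if $x_{t+1}\preceq(y_t-\rho\mathbf 1)^+$. Shocks are observable, and any $B$ consecutive rounds contain one. The algorithm alternates between two phases and starts by tracking.

- *Tracking.* Set $\alpha_t=1$ in the first round of the phase. After a shock, set $\alpha_{t+1}=\max\{\varepsilon,\alpha_t/(1+\rho)\}$, and otherwise keep $\alpha_{t+1}=\alpha_t$. Put
$$z_t=(1-\alpha_t)w_t+\alpha_ty^\circ,\qquad e_t=(x_t-z_t)^+ .$$
If $\|e_t\|_\infty\le\varepsilon r$, play $x_t\vee z_t=z_t+e_t$. This point lies in $\mathcal Y$ because $\alpha_t\ge\varepsilon$. Otherwise declare an alarm, repeat the previous action, and begin a retreat.
- *Retreat.* After a shock, move along the segment toward $y^\circ$ by distance $\rho$, or to $y^\circ$ if it is closer. In other rounds, repeat the previous action. The first round after the alarm in which this rule gives $y^\circ$ opens a new tracking phase.

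Retreat moves are feasible by the definition of a shock, as in the short-move lemma of Pineci and Xu. In the first round of every tracking phase, $x_t\preceq y^\circ=z_t$, so $e_t=0$.

A retreat needs at most $\lceil1/\rho\rceil$ shocks. Reducing $\alpha$ to $\varepsilon$ needs at most $\lceil\log(1/\varepsilon)/\log(1+\rho)\rceil$ more. So if $t>\tau$ and there is no alarm in $(t-\tau,t]$, then round $t$ is a tracking round with $\alpha_t=\varepsilon$, and $\|y_t-w_t\|_\infty\le2\varepsilon$. In every other round this distance is at most $1$. If $A$ blocks contain an alarm, then
$$R_T(f)\le\sum_tP_t(f)+2\varepsilon T+\tau+2\tau A.\tag{4}$$

**The certificate.** At an alarm in round $t$, choose $i$ with $e_{t,i}>\varepsilon r$. Let $s$ be the last round of the current phase with $e_{s,i}=0$. We suppress the index $i$ in the following computation.

We have $y_s=z_s$, and $y_q=x_q>0$ for $s<q<t$. Also $x_t>0$. For $s\le q<t$, put $\bar d_q=y_q-x_{q+1}$. Then $\bar d_q\ge d_q$, and $\bar d_q\ge\rho$ at a shock. Since $y_s\le1$, it follows that $t-s<B\lceil1/\rho\rceil\le\tau$.

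The update of $\alpha$ ensures that $0\le\alpha_q-\alpha_{q+1}\le\alpha_{q+1}\bar d_q$. Write $\zeta_q=w_q-u_q$. For feasible $f$,
$$\begin{aligned}
z_q-z_{q+1}-\bar d_q&=(1-\alpha_{q+1})(w_q-w_{q+1})+(\alpha_q-\alpha_{q+1})(y^\circ-w_q)-\bar d_q\\
&\le(1-\alpha_{q+1})(w_q-w_{q+1}-\bar d_q)\\
&\le(1-\alpha_{q+1})(\zeta_q-\zeta_{q+1}).
\end{aligned}$$
The last step uses $u_q-u_{q+1}\le d_q\le\bar d_q$.

Summed over $s\le q<t$, the left side equals $e_t$. The right side becomes $\sum_{q=s}^t\lambda_q\zeta_q$ with observable coefficients $\lambda_q$. Because $\alpha$ is nonincreasing, $\sum_q|\lambda_q|=2(1-\alpha_t)\le2$. Restoring the index $i$ and applying (1) to each term gives
$$\varepsilon r<e_{t,i}\le Q_t(f):=\sum_{q=s}^t\bigl(\lambda_q\xi_{q,i}+|\lambda_q|\langle\nu_q,\xi_q\rangle\bigr),\qquad|Q_t|\le4 .$$

**Part 1.** Let $\Gamma_t=P_t+4\tau Q_t/(\varepsilon r)$ at the first alarm of each block, and $\Gamma_t=P_t$ otherwise. By (4) and the certificate,
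$$R_T(f)\le\sum_t\Gamma_t(f)+2\varepsilon T+\tau-2\tau A .$$
The total mass is at most $2T+16\tau A/(\varepsilon r)$, and we may take $M=18\tau/(\varepsilon r)$. Since $V/N\le\varepsilon r/8$, Lemma 3.3 gives
$$\sum_t\Gamma_t(f)\le\varepsilon T+2\tau A+72\tau V/(\varepsilon r).$$
Combining the last two displays proves part 1.

**Part 2.** Apply Lemma C.3 with $m=4$ and $\eta=\varepsilon r/24$. It gives
$$\sum_tP_t(f)+4\tau A\le\varepsilon T+768\,\tau\log\mathcal N(\eta)/(\varepsilon r).$$
Substituting into (4) proves part 2. ∎
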